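# What does the order of interactions cost in a network experiment? Minimax rates from pairwise to unrestricted interference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the total effect of a treatment can be estimated from one randomized experiment on a network with $n$ units and degree at most $d$. Each outcome is a polynomial of order $\beta$ in the treatments of neighboring units, with absolutely summable coefficients. On general graphs, existing guarantees either grow exponentially with $\beta$, or ignore the polynomial structure and give a mean squared error $d^2/n$. We determine the minimax error over all designs and estimators, up to a factor $n^{o(1)}$ and uniformly over $2\le\beta\le d$. For $d\le\sqrt n$ it is $\beta^{1/4}d^{5/4}/n$. In particular, the low-order assumption can be removed: with interactions of every order the rate is $\min(d^{3/2}/n,\sqrt{d/n})$, and consistent estimation is possible whenever $d=o(n)$. We also show that the latter is the optimal rate of linear estimators at every order $\beta\ge2$. Our proofs rest on a new design under which a monomial of arbitrary degree depends on a bounded number of random variables.

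## 1 Introduction

Randomized experiments are the standard way to evaluate a recommender system or a policy before it is deployed. When units interact through a network, the outcome of a unit depends on the treatments of its neighbors [2]. The quantity of interest is then the *total treatment effect*, the difference between treating everyone and treating no one. Since neighborhoods overlap, few units can be placed in these two situations at the same time.

One line of work addresses this difficulty through the *design*. Cluster randomization is effective on graphs with restricted growth [18, 19], where it is minimax optimal [12]. On an arbitrary graph of degree $d$, the Conflict Graph Design [11] has mean squared error $O(d^2/n)$, and a minimax theory for unstructured neighborhood interference is developed in [10]. Another line of work relies on an *outcome model*. Cortez-Rodriguez, Eichhorn and Yu [3, 4] assume that outcomes are polynomials of order $\beta$ with absolutely summable coefficients. When units are treated independently with probability $p$, they prove an upper bound $O(d^{2\beta+2}/(np^\beta))$ and a lower bound $\Omega(1/(np^\beta))$, and they propose $\beta$ as a measure of statistical difficulty [4]. Eichhorn et al. [8] ask what can be gained by combining such a model with a design, and give bounds for clustered designs.

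The limits of this combination have remained open. To our knowledge, when the design is free and the graph is arbitrary, the minimax error in the model of [4] was only known to lie between $d/n$, which follows from disjoint cliques, and $d^2/n$. It was not known how it depends on $\beta$, nor whether the model is of any help when $\beta$ is large.

**Contributions.** We give the **minimax rate in all three parameters $n,d,\beta$**, up to a factor $n^{o(1)}$ (Theorem 1). The dependence on the order is $\beta^{1/4}$. As a consequence, **no restriction on the order is needed** to improve polynomially on $d^2/n$, and in the unrestricted case our bounds match up to constants at all polynomial degrees (Corollary 1). We also determine the **optimal rate of linear estimators** (Theorem 2), a family that contains the Horvitz–Thompson estimator and the estimators of [4, 8, 11]. It does not depend on $\beta\ge2$, so the gain from a lower order can only be obtained nonlinearly. All proofs are in the Appendix.

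## 2 Background on network experiments

We write $a\wedge b=\min(a,b)$. An assignment is a vector $w\in\{0,1\}^n$, and $w_S=\prod_{j\in S}w_j$.

**Interference graph.** Each unit $i\in[n]$ has a known neighborhood $\mathcal N_i\ni i$. The graph $G$ has degree at most $d$ if every neighborhood has at most $d$ elements and every unit belongs to at most $d$ neighborhoods. We set
$$N=n/d,\qquad K=d\wedge N,\qquad \rho=K/N .$$
Two units *meet* if their neighborhoods intersect. A unit meets at most $d^2\wedge n=\rho n$ units.

**Outcome model.** The class $\mathcal Y_\beta(G)$ consists of the deterministic outcome functions
$$Y_i(w)=\sum_{S\subset\mathcal N_i,\ |S|\le\beta}c_{i,S}\,w_S,\qquad \sum_S|c_{i,S}|\le1 . \tag{1}$$
This is the model of [4] with $Y_{\max}\le1$. No relation is assumed between the coefficients of different units. With $F=n^{-1}\sum_iY_i$, the total treatment effect is $\tau=F(\mathbf 1)-F(\mathbf 0)$. The choice $\beta=d$ puts no restriction on the order, and natural models require it.

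**Example 1 (Multiplicative effects).** If $\sum_j|p_{ij}|\le1$, then $e^{-1}\prod_{j\in\mathcal N_i}(1+p_{ij}w_j)$ satisfies (1) with $\beta=d$.

**Example 2 (Contagion).** After one step of an independent cascade [13], unit $i$ is reached with probability $1-\prod_{j\in\mathcal N_i}(1-p_{ij}w_j)$, where the $p_{ij}\in[0,1]$ are arbitrary. In the variables $1-w_j$, the product has nonnegative coefficients that sum to one. Up to a factor 2 and an exchange of the two arms, this model satisfies (1) with $\beta=d$.

**Designs, estimators and risk.** A design is a distribution of $w$. An estimator $\hat\tau$ is a function of the observed outcomes $Y_i(w)$ and of the random variables used to draw $w$. Both may depend on $G$ and $\beta$. The minimax risk is
$$R(n,d,\beta)=\sup_{G}\ \inf_{\text{design},\,\hat\tau}\ \sup_{Y\in\mathcal Y_\beta(G)}\mathbb E(\hat\tau-\tau)^2,$$
where $G$ ranges over graphs of degree at most $d$. We define $R_{\rm lin}$ in the same way for *linear* estimators $\psi_0+\sum_i\psi_iY_i(w)$, whose weights may depend on everything except the outcomes.

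## 3 Minimax rates

Our main result is the following. The proofs for this section are in App. A.

**Theorem 1.** *There are a universal $c>0$ and, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that for all $2\le\beta\le d\le n$,*
$$c\,\frac dn\big(K(\beta\wedge K)\big)^{1/4}\ \le\ R(n,d,\beta)\ \le\ C_\varepsilon n^\varepsilon\,\frac dn\big(K(\beta\wedge K)\big)^{1/4}.$$

The constants do not depend on $\beta$. For $d\le\sqrt n$ the rate is $\beta^{1/4}d^{5/4}/n$. For $d\ge\sqrt n$ it is the smaller of $\beta^{1/4}(d/n)^{3/4}$ and $\sqrt{d/n}$. Linear estimators behave differently.

**Theorem 2.** *With constants as above, for all $2\le\beta\le d\le n$,*
$$c\,\frac dn\sqrt K\ \le\ R_{\rm lin}(n,d,\beta)\ \le\ C_\varepsilon n^\varepsilon\,\frac dn\sqrt K .$$
*The factor $n^\varepsilon$ can be dropped when $d\ge n^\varepsilon$. Moreover, $R_{\rm lin}\le C\sqrt{d/n}$ always holds, with a universal $C$.*

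Linear estimators thus lose a factor of about $(K/\beta)^{1/4}$ when $\beta\le K$. This contrasts with Gaussian models with a deterministic design, where they are nearly minimax for linear functionals over convex classes [5]. When $\beta\ge K$, the two theorems give the same rate.

**Corollary 1 (Unrestricted order).** *For $d\ge n^\varepsilon$, and up to constants that depend only on $\varepsilon$,*
$$R(n,d,d)\asymp\min\big(d^{3/2}/n,\ \sqrt{d/n}\big).$$
*For any sequence of orders, $R(n,d,\beta)\to0$ if and only if $d=o(n)$.*

The lower bounds use graphs in which neighborhoods are the rows and columns of a grid. A linear identity shows that no assignment can remove confounding for the rows and for the columns at once. The upper bounds come from the experiment of the next section.

## 4 An optimal experiment

Fix $\varepsilon\in(0,1)$. From now on, $\lesssim$ hides constants that depend only on $\varepsilon$. Let $q=\lceil12/\varepsilon\rceil$ and $m=q2^q$, and let $\mathcal U$ consist of $m+1$ equally spaced points of $[1/2,1]$. By Lagrange interpolation, there is a function $\kappa$ on $\mathcal U$ such that, for $u$ uniform on $\mathcal U$,
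$$\mathbb E[\kappa(u)P(u)]=P(0)\quad\text{for every polynomial $P$ of degree at most } m. \tag{2}$$
Polynomial extrapolation is used in [3] across the stages of a rollout, with degree $\beta$. Here there is a single stage, and $m$ does not depend on $\beta$.

### 4.1 The design

The parameters are two integers $1\le L_1\le L_0\le2n^{-\varepsilon}N$. We set
$$t=L_1/N,\qquad\gamma=n^{-\varepsilon}/\beta,\qquad\bar\rho=2\rho+11(\log n)/L_0 .$$
As in ego-cluster and conflict graph designs [11, 15], some sampled units try to impose an exposure on their neighborhoods. What is new is the way conflicts are resolved. All draws below are independent unless stated otherwise.

1. Place $L_1$ *treated tokens*, denoted by $b$, and $L_0$ *control tokens*, denoted by $a$, on uniformly random units. A token *claims* the neighborhood of its unit. Let $A_j$ be the set of control tokens that claim $j$.
2. Give each token a *dose* $u_a$ or $u_b$, uniform on $\mathcal U$. The *threshold* of $j$ is $\theta_j=\prod_{a\in A_j}u_a$.
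3. Given the doses, *link* each pair $(a,b)$ with probability $\gamma u_b$. Let $\Lambda_b$ be the set of control tokens linked to $b$.
4. For each $b$ and each set $A$ of control tokens, draw a *label* $\omega_{b,A}$ uniformly in $(0,1]$.

The assignment is
$$w_j=1\iff\text{some treated token $b$ claims $j$ and has }\ \omega_{b,\,A_j\cap\Lambda_b}\le\theta_j. \tag{3}$$
Only the labels that occur in (3) need to be drawn. We write $Y_a$ or $Y_b$ for the observed outcome of the unit that carries a token, and say that tokens meet when their units do.

### 4.2 A linear estimator

A treated token with $\omega_{b,\emptyset}\le2^{-q}$ and no links has its whole neighborhood treated, unless some unit is claimed more than $q$ times. A control token with dose $0$ would have its whole neighborhood untreated. We reach both situations by extrapolation:
$$T_1=\frac{2^q}{L_1}\sum_b\kappa(u_b)\,1\{\omega_{b,\emptyset}\le2^{-q}\}\,Y_b,\qquad T_0=\frac1{L_0}\sum_a\kappa(u_a)\,Y_a .$$

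**Proposition 1.** *For every graph of degree at most $d$ and every $Y\in\mathcal Y_\beta(G)$,*
$$\mathbb E(T_1-T_0-\tau)^2\lesssim1/L_1+t\bar\rho .$$

The second term arises because one label can move the outcomes of many control tokens together.

### 4.3 A thresholded correction

The purpose of the links is to measure these common movements. If $a$ is linked to $b$, then $Y_a$ reads $\omega_{b,A\cup\{a\}}$ where it would otherwise read $\omega_{b,A}$. It therefore gives information on the effect of $\omega_{b,A}$ without depending on its value. Such arrays indexed by subsets are familiar from the theory of exchangeability [1].

The products of at most $q$ elements of $\mathcal U$ cut $(0,1]$ into finitely many intervals. Fix an orthonormal basis $1,\varphi_1,\varphi_2,\dots$ of the step functions on this partition. A *character* is a product $\chi=\prod_v\varphi_{k_v}(\omega_v)$ over a nonempty set of distinct labels $v=(b,A)$, called its support. Let $B(\chi)$ and $A(\chi)$ be the sets of treated and control tokens that occur in the support. We call $\chi$ *admissible* if $|B(\chi)|\le2$, $|A(\chi)|\le2q$, and $A\subset\Lambda_b$ for every $(b,A)$ in the support. For $a\notin A(\chi)$, let $\chi^{+a}$ be obtained by replacing each $(b,A)$ by $(b,A\cup\{a\})$.

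For an admissible $\chi$ with $B=B(\chi)$, define
$$\hat c_\chi=\frac{\pi_B}{L_0}\sum_a\kappa(u_a)\,Y_a\,\chi^{+a},\qquad \pi_B=\prod_{b\in B}\frac{1-\gamma u_b}{\gamma u_b},$$
where the sum is over the tokens $a\notin A(\chi)$ that meet, and are linked to, every $b\in B$.

Let $H$ be a $C^\infty$ function that vanishes on $[-1,1]$ and is the identity outside $[-2,2]$, and let $H_\sigma(x)=\sigma H(x/\sigma)$. Thresholding over $\ell^1$ balls is classical [6], and a filter of this shape is applied to eigenvalues in [14] to turn a uniform bound into a Frobenius bound. We use the levels
$$\sigma_k=n^\varepsilon\left(\sqrt{\frac{\bar\rho}{L_0\gamma^k}}+\frac1{L_0\gamma^k}\right),\qquad k=1,2 .$$
Our estimator $\hat\tau$ is the projection on $[-1,1]$ of
$$T_1-T_0-\sum_{\chi\text{ admissible}}(-1)^{|B(\chi)|}\,H_{\sigma_{|B(\chi)|}}(\hat c_\chi)\,\chi .$$

**Proposition 2.** *For every graph of degree at most $d$ and every $Y\in\mathcal Y_\beta(G)$,*
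$$\mathbb E(\hat\tau-\tau)^2\lesssim1/L_1+t(\sigma_1\wedge\bar\rho)+t^2(\sigma_2\wedge\bar\rho)+t^3\bar\rho .$$

### 4.4 Discussion

**The role of the order.** A monomial of degree $\beta$ can be switched off by any one of its $\beta$ variables, so a treated token can only afford links at rate about $1/\beta$. The effect of its labels is then measured with accuracy about $\sqrt{\beta K}/N$. Balancing $1/(tN)$ against $t\sqrt{\beta K}/N$ gives the rate of Theorem 1. At $\beta=K$ this accuracy equals the trivial bound $\rho$, and the order stops mattering.

**The role of the normalization.** Corollary 1 fails if the summability in (1) is replaced by $|Y_i|\le1$. In the grids of App. A.1, let the row outcomes be $\pm\prod_cw_{rc}$ and the column outcomes be $\pm\prod_r(1-w_{rc})$, with two independent signs per grid. A fully treated row excludes a fully untreated column. One sign per grid is therefore unobserved, and the risk is at least of order $Kd/n=(d^2/n)\wedge1$.

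## 5 Conclusion

When the design can be chosen, the order of interactions enters the minimax risk only through a fourth root. Summable coefficients alone allow consistent estimation on every graph of degree $o(n)$. Our procedure runs in polynomial time for fixed $\varepsilon$, but its constants grow very quickly with $1/\varepsilon$ and it is not intended for direct use. Removing the factor $n^\varepsilon$ from Theorem 1 and finding the rate on each individual graph remain open.

## A Proofs of Sec. 3

### A.1 Lower bounds

In this subsection all constants are universal. Let $k=\max(1,\lfloor K/2\rfloor)$, $s=\lfloor d/(2k)\rfloor\ge1$ and $\beta_0=\beta\wedge2k\ge2$. A *grid* has $k\times k$ cells of $s$ units each, and two units are neighbors when their cells share a row or a column. Its degree is at most $d$, and its size satisfies $kd/4\le k^2s\le n$. We take $\lfloor n/(k^2s)\rfloor$ disjoint grids. The remaining units are isolated and have outcome zero.

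**The prior.** Mark one unit in each cell. Let $W=(w_{rc})$ be the matrix of their treatments in a given grid, and $x_c=k^{-1}\sum_rw_{rc}$. Every unit of cell $(r,c)$ has outcome $(y_r+y'_c)/8$, where
$$y_r=z_r+\xi_0+\frac1h\sum_{l=1}^h\xi_l\,(w_{r,c_l}-1),$$
$$y'_c=z'_c+\xi'x_c^{\beta_0}+\xi''x_c^{\beta_0-1}+\frac1{h'}\sum_{l=1}^{h'}\xi'_l\prod_{p=1}^{\beta_0}w_{r_{l,p},\,c}.$$
The variables $z$ and $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and the indices $c_l,r_{l,p}$ are uniform on $[k]$. All are independent, within and across grids. The coefficients of $y_r$ and of $y'_c$ have absolute sums at most 4, so (1) holds.

We condition on the randomness of the design and reveal all the $y_r,y'_c$, from which the outcomes are obtained linearly. We are then in the setting of Lemma 5. Its target is $8n\tau/(k^2s)$, and its quadratic form is the sum over the grids of
$$\begin{aligned}V={}&\|\psi\|^2+\|\psi'\|^2+\langle\psi,\mathbf 1\rangle^2+(\langle\psi',x^{\beta_0}\rangle-1)^2+(\langle\psi',x^{\beta_0-1}\rangle-1)^2\\&+\frac1k\sum_c\lambda_ce_c^2+\mathbb E\,\lambda'(\Gamma-1)^2 .\end{aligned}$$
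Here $\psi,\psi'\in\mathbb R^k$, powers of $x$ are entrywise, and
$$e=(W-\mathbf 1\mathbf 1^\top)^\top\psi-\mathbf 1,\qquad\Gamma=\sum_c\psi'_c\prod_{p=1}^{\beta_0}w_{r_p,c},$$
with independent uniform rows $r_p$. If $V\ge v$ for all $W,\psi,\psi'$, the Bayes risk is at least a constant times
$$(k^2s/n)^2\,\lfloor n/(k^2s)\rfloor\,v\ \gtrsim\ (kd/n)\,v. \tag{4}$$

**An identity.** Put $\phi_c=\psi'_cx_c^{\beta_0-1}$ and $g=W\phi$. The mean of the entries of $g$ is $\bar g=\langle\psi',x^{\beta_0}\rangle$. Expanding $\langle\phi,e\rangle$ gives
$$\langle\phi,\mathbf 1\rangle=\langle g-\bar g\mathbf 1,\psi\rangle+(\bar g-\langle\phi,\mathbf 1\rangle)\langle\mathbf 1,\psi\rangle-\langle\phi,e\rangle .$$
Both $\bar g$ and $\langle\phi,\mathbf 1\rangle$ are within $\sqrt V$ of 1. Moreover $\mathbb E[\Gamma\mid r_p]=g_{r_p}$ for each $p$, and these projections are independent, so that $\operatorname{Var}\Gamma\ge\beta_0k^{-1}\|g-\bar g\mathbf 1\|^2$. By Cauchy–Schwarz,
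$$1-\sqrt V\le\sqrt V\Big(\frac k{\beta_0}\operatorname{Var}\Gamma\Big)^{1/2}+2V+\sqrt V\Big(\sum_cx_c^{2\beta_0-2}e_c^2\Big)^{1/2}. \tag{5}$$

**General estimators.** Take $h=\lceil\sqrt{k/\beta_0}\rceil$ and $h'=\lceil\sqrt k\rceil$. The weights of Lemma 5(i) satisfy
$$\lambda_c=\frac h{h^2+k(1-x_c)},\qquad\lambda'\ge\frac{h'}{h'^2+k}\ge\frac1{4\sqrt k}.$$
Hence $\operatorname{Var}\Gamma\le4\sqrt k\,V$. Since $x^{2\beta_0-2}(1-x)\le1/\beta_0$ on $[0,1]$, we also have $x_c^{2\beta_0-2}/\lambda_c\le2h\le4\sqrt{k/\beta_0}$. The last sum in (5) is therefore at most $4k^{3/2}\beta_0^{-1/2}V$. We obtain $1-\sqrt V\lesssim k^{3/4}\beta_0^{-1/4}V$, so $V\gtrsim\beta_0^{1/4}k^{-3/4}$. With (4), this is the lower bound of Theorem 1.

**Linear estimators.** Take $h=h'=1$. By Lemma 5(ii) we may use $\lambda_c=\lambda'=1$. Now (5) gives $1-\sqrt V\lesssim\sqrt k\,V$, so $V\gtrsim k^{-1/2}$. With (4), this is the lower bound of Theorem 2. ∎

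### A.2 Upper bounds

It is enough to prove the bounds with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

**Theorem 1.** If $N<n^\varepsilon$, the estimator $0$ suffices. Otherwise let $\bar\beta=\beta\wedge K$, $L_0=\lfloor n^{-\varepsilon}N\rfloor$ and $L_1=\lceil L_0(\bar\beta K)^{-1/4}\rceil$. Then $t\le2(\bar\beta K)^{-1/4}$, $\bar\rho\lesssim n^{2\varepsilon}K/N$, and
$$\sigma_1\wedge\bar\rho\lesssim n^{3\varepsilon}\sqrt{\bar\beta K}/N,\qquad\sigma_2\wedge\bar\rho\lesssim n^{4\varepsilon}\bar\beta\sqrt K/N .$$
For the first bound, use $\sigma_1$ if $\beta\le K$ and $\bar\rho$ otherwise. For the second, use $\sigma_2$ if $\beta\le\sqrt K$ and $\bar\rho$ otherwise. Proposition 2 gives
$$R\lesssim\frac{n^{4\varepsilon}}N\Big((\bar\beta K)^{1/4}+\bar\beta^{1/2}+\bar\beta^{-3/4}K^{1/4}\Big)\lesssim\frac{n^{4\varepsilon}}N(\bar\beta K)^{1/4}.$$

**Theorem 2.** First, treat the neighborhoods of $L=\lceil\sqrt N\rceil$ independent uniform units and no one else. Their average outcome estimates $F(\mathbf 1)$ with mean squared error at most $1/L$. Each nonconstant monomial equals 1 with probability at most $L/N$, so the observed value $F(w)$ satisfies $\mathbb E(F(w)-F(\mathbf 0))^2\le L/N$. Thus $R_{\rm lin}\le C/\sqrt N$, which also settles the case $d\ge\sqrt n$.

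If $n^{2\varepsilon}\le d\le\sqrt n$, take $L_0=L_1=\lceil N/\sqrt K\rceil$. Then $\bar\rho\lesssim\rho$, and Proposition 1 gives $R_{\rm lin}\lesssim\sqrt K/N$. Smaller degrees follow by monotonicity in $d$.

**Corollary 1** follows from the lower bound of Theorem 1 and the upper bounds of Theorem 2. ∎

## B Proofs of Sec. 4

Both estimators are bounded by a constant, so we may assume that $n$ is large and ignore events of probability $O(n^{-10})$. We write $\mathbb E_\omega$ for the expectation over the labels alone. The operators $\mathbb E_v,\Delta_v$ and the seminorm $\|\cdot\|_*$ are defined in App. C.

We may also assume that only $n^{O(1)}$ sets $S$ have a nonzero coefficient. Indeed, both estimators are $n^{C}$-Lipschitz in the outcomes for the uniform norm, where $C$ depends only on $\varepsilon$. Following Maurey [16], replace each $Y_i$ by the average of $\lceil n^{2C+22}\rceil$ independent terms, equal to $\operatorname{sign}(c_{i,S})w_S$ with probability $|c_{i,S}|$ and to zero otherwise. By Hoeffding's inequality and a union bound over $\{0,1\}^n$, some realization is uniformly within $n^{-C-10}$ of $Y_i$. It still satisfies (1).

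### B.1 A monomial depends on few labels

Let $\mathcal G_0$ be the event that $|A_j|\le q$ for all $j$ and that every unit meets at most $\bar\rho L_0$ control tokens. It depends only on the positions of the control tokens. A given token claims $j$ with probability at most $1/N$. A union bound and Chernoff's inequality therefore give $\mathbb P(\mathcal G_0^c)\lesssim n^{-10}$.

Let $A_S=\bigcup_{j\in S}A_j$ and $\nu(S)=\max_b|\Lambda_b\cap A_S|$. On $\mathcal G_0$ we have $|A_S|\le q\beta$, so
$$\mathbb P(\mathcal G_0,\ \nu(S)>s)\le L_1(qn^{-\varepsilon})^{s+1}. \tag{6}$$
Note that $\nu(S)$ does not depend on the positions of the treated tokens.

We *explore* $S$ as follows, starting from an empty set $J$ of treated tokens. The *type* of $j\in S$ consists of $\theta_j$ and of the pairs $(b,A_j\cap\Lambda_b)$ for the tokens $b\in J$ that claim $j$. In each round, we query the smallest $j$ of each type, and add to $J$ all treated tokens that claim a queried unit. We stop when a round adds nothing. Let $J(S)$ be the final set, and $V(S)$ the set of labels read in (3) by the units queried in the last round.

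**Lemma 1.** *The following hold.*

*(i) As a function of the labels, $w_S$ depends only on $V(S)$, and $|V(S)|\le2^{\nu(S)}|J(S)|$.*

*(ii) Fix constants $s,k$. Condition on the doses, the links and the positions of the control tokens, and assume $\mathcal G_0$ and $\nu(S),\nu(S')\le s$. Then $\mathbb P(|J(S)|\ge k)\lesssim t^k$. Given moreover an exploration of $S$ with $|J(S)|=2$, we have $\mathbb P(J(S')\not\subset J(S))\lesssim t$.*

*Proof.* (i) Let $j^*$ be the unit queried in the last round that has the type of $j$. All treated tokens that claim $j^*$ are in $J(S)$. They also claim $j$, with the same labels and the same threshold, so $w_j\ge w_{j^*}$. Hence $w_S$ is the product of the $w_{j^*}$. Each token contributes at most $2^{\nu(S)}$ labels.

(ii) On $\mathcal G_0$ the thresholds take boundedly many values, so the number of types is $\lesssim(1+2^s)^{|J|}$. Within a constant number $C$ of queries, the exploration has therefore stopped or found $k$ tokens. Given the previous answers, the tokens not yet found are independent, and each is uniform among the positions that claim none of the queried units. Each claims the next queried unit with probability at most $N^{-1}/(1-C/N)\le2/N$, since $N\ge n^\varepsilon/2$. The number of tokens found in $C$ queries is thus dominated by a $\mathrm{Bin}(CL_1,2/N)$ variable, which proves the first bound. For the second, the exploration of $S$ has used boundedly many queries, and that of $S'$ stops or finds a new token within boundedly many more. ∎

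By (6), Lemma 1 and a union bound over the $n^{O(1)}$ monomials, there is a constant $D$ such that the following event $\mathcal G$ has probability $1-O(n^{-10})$:

- $\mathcal G_0$ holds, and each unit is claimed by at most $q$ treated tokens;
- $\nu(S)$, $|J(S)|$ and $|V(S)|$ are at most $D$ for every monomial of the model.

Write $c_{a,S}$ for the coefficients of the unit that carries $a$. For a nonempty set $B$ of treated tokens, let
$$M_B=\frac1{L_0}\sum_a\sum_S|c_{a,S}|\,1\{B\subset J(S)\}.$$
Only tokens $a$ that meet every $b\in B$ contribute, so $M_B\le\bar\rho$ on $\mathcal G$. Moreover, for $k=1,2,3$,
$$\mathbb E\,1_{\mathcal G}\sum_{|B|\ge k}M_B\lesssim t^k,\qquad\mathbb E\,1_{\mathcal G}\sum_{b,b',b''\text{ distinct}}M_{\{b,b'\}}M_{\{b,b''\}}\lesssim t^3\bar\rho. \tag{7}$$
The first bound follows directly from Lemma 1(ii). For the second, expand the product over $(a,S)$ and $(a',S')$. Such a pair accounts for at most $D^3$ triples. It accounts for none unless $a'$ meets a token of $J(S)$, $|J(S)|\ge2$, and $|J(S)\cup J(S')|\ge3$. Given the exploration of $S$, the first condition leaves at most $D\bar\rho L_0$ tokens $a'$. Then either $|J(S)|\ge3$, which has probability $\lesssim t^3$, or $|J(S)|=2$ and $J(S')\not\subset J(S)$, which contributes $\lesssim t^2\cdot t$.

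### B.2 Proof of Prop. 1

**The treated side.** Condition on all positions and on the doses of the control tokens, and assume that each unit is claimed by at most $q$ tokens of each kind. Regard the dose, links and labels of $b$ as a single variable, with expectation operator $\mathbb E_b$. Write $T_1=L_1^{-1}\sum_b\psi_bY_b$.

Let $S$ be a monomial of $Y_b$, and fix the variables of the other tokens. Let $f(A)$ be the expectation of $2^q1\{\omega_{b,\emptyset}\le2^{-q}\}w_S$ over the labels of $b$, given $\Lambda_b\cap A_S=A$. Then $0\le f\le1$. Also $f(\emptyset)=1$, because all thresholds are at least $2^{-q}$. By Möbius inversion,
$$\mathbb E[f(\Lambda_b\cap A_S)\mid u_b]=\sum_{A\subset A_S}\mu(A)(\gamma u_b)^{|A|},\qquad\mu(\emptyset)=1,\quad|\mu(A)|\le2^{|A|}.$$
The terms of degree above $m$ sum to at most $\sum_{k>m}(2q\beta\gamma)^k\lesssim n^{-10}$. By (2), $\mathbb E_b[\psi_bY_b]=Y_b(\mathbf 1)+O(n^{-10})$.

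Each $w_j$ depends on at most $q$ treated tokens, so $\|Y_b\|_*^2\le q$ by Lemma 3(iii) and convexity. Hence $\|\Delta_b(\psi_bY_b)\|_*\lesssim1$, and Lemma 3(ii) bounds the second moment of $\sum_b\Delta_b(\psi_bY_b)$ by $O(L_1)$. Finally, the average of the $Y_b(\mathbf 1)$ has mean $F(\mathbf 1)$ and variance at most $1/L_1$. Therefore
$$\mathbb E\,1_{\mathcal G}(T_1-F(\mathbf 1))^2\lesssim1/L_1. \tag{8}$$

**The mean of the control side.** Let $S\ne\emptyset$ be a monomial of $Y_a$. The dose $u_a$ multiplies all thresholds in $S$, so it does not affect $V(S)$. Each label falls between two consecutive thresholds of $S$, or below the smallest, with probability proportional to $u_a$. Otherwise it falls above all of them. Thus $\mathbb E_\omega w_S$ is a polynomial in $u_a$ of degree at most $|V(S)|$, and it vanishes at $u_a=0$.

By (6) and Lemma 1, $|V(S)|\le q2^q=m$ except with probability $O(n^{-10})$. By (2), the expectation of $\kappa(u_a)\mathbb E_\omega Y_a$ over $u_a$ is therefore $Y_a(\mathbf 0)$, up to an error with second moment $O(n^{-10})$. We now repeat the variance argument above with the doses $u_a$ as variables, since each $w_j$ depends on at most $q$ of them. This gives
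$$\mathbb E\,1_{\mathcal G}(\mathbb E_\omega T_0-F(\mathbf 0))^2\lesssim1/L_0. \tag{9}$$

**The fluctuation of the control side.** Changing the labels of $b$ changes $T_0$ by $O(M_{\{b\}})$. By Lemma 3(i) and (7),
$$\mathbb E\,1_{\mathcal G}(T_0-\mathbb E_\omega T_0)^2\lesssim\mathbb E\,1_{\mathcal G}\sum_bM_{\{b\}}^2\lesssim t\bar\rho .$$
Together with (8) and (9), this proves the proposition. ∎

### B.3 Accuracy of the estimated coefficients

From now on, $\mathbb E_b$, $\Delta_b$ and $\|\cdot\|_*$ refer to the *labels* only, grouped by treated token. Let $\mathbb E_B=\prod_{b\in B}\mathbb E_b$ and $\Delta_B=\prod_{b\in B}\Delta_b$, and write $a\perp B$ if $a$ is linked to no token of $B$. Define
$$Z_B=\frac1{L_0}\sum_{a\perp B}\kappa(u_a)\Delta_BY_a,\qquad c_\chi=\frac1{L_0}\sum_{a\perp B(\chi)}\kappa(u_a)\,\mathbb E_{B(\chi)}[Y_a\chi].$$
On $\mathcal G$ we have $Z_B=\sum_{B(\chi)=B}c_\chi\chi$ for $B\ne\emptyset$. The coefficient $c_\chi$ does not depend on the labels of the tokens in $B(\chi)$. Let $\zeta_\chi=\hat c_\chi-c_\chi$ if $\chi$ is admissible, and $\zeta_\chi=0$ otherwise.

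**Lemma 2.** *For every $p\ge2$ and every $\chi$ with $|B(\chi)|\le2$, we have $\|1_{\mathcal G}\zeta_\chi\|_{L^p}\le C_{p,\varepsilon}\,n^{-\varepsilon}\sigma_{|B(\chi)|}$.*

*Proof.* Let $B=B(\chi)$. Condition on all positions and doses, on the links and labels of the treated tokens outside $B$, and on the links of the tokens in $A(\chi)$. Assume that $\mathcal G_0$ holds and that $\chi$ is admissible. Let $I$ be the set of control tokens outside $A(\chi)$ that meet every $b\in B$. Then $|I|\le\bar\rho L_0$, and only tokens of $I$ contribute to $\hat c_\chi$ or $c_\chi$.

For $a\in Q\subset I$, let $f_a^Q(\omega)$ be the outcome of $a$ after deleting all links between $Q$ and $B$. Let $\omega^{+a}$ be obtained by substituting $\omega_{b,A\cup\{a\}}$ for $\omega_{b,A}$ whenever $b\in B$. Put
$$X^Q=\sum_{a\in Q}\kappa(u_a)\Big(\pi_B\,1\{a\in\textstyle\bigcap_{b\in B}\Lambda_b\}\,f_a^Q(\omega^{+a})\,\chi^{+a}-1\{a\perp B\}\,\mathbb E_B[f_a^Q\chi]\Big).$$
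By (3), $L_0\zeta_\chi=\sum_{a\in I}X^{\{a\}}$.

Given the links of the tokens outside $Q$, the term of $a$ in $X^Q$ depends only on the links of $a$ and on the labels $(b,A)$ with $b\in B$ and $A\cap Q=\{a\}$. The terms are therefore independent. They are centered by the choice of $\pi_B$, and their absolute values and variances are $O(\gamma^{-|B|})$. By Rosenthal's inequality,
$$\|X^Q\|_{L^p}\le C_{p,\varepsilon}\,L_0\,n^{-\varepsilon}\sigma_{|B|}\quad\text{for every }Q .$$

Let $P(x)=\sum_{Q\subset I}x^{|Q|}(1-x)^{|I\setminus Q|}X^Q$, the average of $X^Q$ over a random subset of density $x$. Then $P'(0)=L_0\zeta_\chi$. The contribution of a pair $(a,S)$ to $X^Q$ depends on $Q$ only through the membership of $a$ and of the tokens of $A_S$ that are linked to $B$. On $\mathcal G$, the polynomial $P$ thus has degree at most $2D+1$. By equivalence of norms on such polynomials, $|P'(0)|\lesssim\int_0^1|P(x)|\,dx$. Minkowski's inequality concludes the proof. ∎

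### B.4 Proof of Prop. 2

We work on $\mathcal G$, which does not depend on the labels.

**Step 1: an exact correction.** Since $\mathbb E_b=\mathrm{Id}-\Delta_b$ and $Z_\emptyset=T_0$,
$$T^\circ:=\sum_B(-1)^{|B|}Z_B=\frac1{L_0}\sum_a\kappa(u_a)\Big(\prod_{b:\,a\notin\Lambda_b}\mathbb E_b\Big)Y_a .$$
The term of $a$ is bounded, and depends only on labels $(b,A)$ with $a\in A$ and $|A|\le q$. Each character therefore occurs in the expansion of at most $q$ terms. Since $\mathbb E_\omega T^\circ=\mathbb E_\omega T_0$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_\omega(T^\circ-\mathbb E_\omega T_0)^2\lesssim1/L_0. \tag{10}$$

A non-admissible character with $|B(\chi)|\le2$ receives contributions only from monomials with $\nu(S)>q$. The total contribution of these characters to $T^\circ$ is at most a constant times $L_0^{-1}\sum_{a,S}|c_{a,S}|1\{\nu(S)>q\}$. By (6), its second moment is $O(n^{-10})$.

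For $|B|\in\{1,2\}$, define
$$e_\chi=c_\chi-H_{\sigma_{|B|}}(\hat c_\chi),\qquad R_B=\sum_{\chi\text{ admissible},\ B(\chi)=B}e_\chi\,\chi,$$
and let $R_B=Z_B$ for $|B|\ge3$. By (8), (9) and (10), it remains to bound the second moment of $\sum_{B\ne\emptyset}(-1)^{|B|}R_B$.

**Step 2: centering.** Each token $a$ used in $\hat c_\chi$ is linked to every $b\in B(\chi)$. Among the labels of these tokens $b$, both $Y_a$ and $\chi^{+a}$ thus read only labels $(b,A)$ with $a\in A$. As $a\notin A(\chi)$, the estimate $\hat c_\chi$ *does not depend on the labels in the support of $\chi$*. It follows that $\mathbb E_bR_B=0$ for all $b\in B$. Grouping the sets $B$ by their smallest element, Lemma 3(ii) yields
$$\mathbb E_\omega\Big(\sum_{B\neq\emptyset}(-1)^{|B|}R_B\Big)^2\le\sum_b\Big(\sum_{B\ni b}\|R_B\|_*\Big)^2. \tag{11}$$
For $|B|\ge3$, $R_B$ is a combination of bounded functions of at most $D$ labels with total weight $O(M_B)$. Hence $\|R_B\|_*\lesssim M_B$.

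**Step 3: the thresholded terms.** Let $|B|\le2$ and $\sigma=\sigma_{|B|}$. Call a term *negligible* if its second moment on $\mathcal G$ can be made $O(n^{-C})$ for any prescribed $C$, at the expense of the constants. There are only $n^{O(1)}$ tokens and potentially admissible characters, so such terms can be summed and discarded. We claim that, up to negligible terms,
$$\|R_B\|_*^2\lesssim M_B\,(M_B\wedge\sigma). \tag{12}$$

Expand $H_\sigma(c_\chi+\zeta_\chi)$ around $c_\chi$ to a constant order $k$. The remainder is $O(\sigma|\zeta_\chi/\sigma|^{k+1})$, which is negligible for large $k$ by Lemma 2. On $\mathcal G$, $\zeta_\chi$ has bounded degree in the labels. The Taylor polynomial of $e_\chi$ thus has bounded degree in the labels of $B$, and does not depend on the support of $\chi$. Both properties are preserved by $\Delta_{b'}$ for $b'\notin B$. We apply Lemma 4 to $R_B$ and to each $\Delta_{b'}R_B$, conditionally on the labels outside $B$. Up to negligible terms,
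$$\|R_B\|_*^2\lesssim\sum_\chi E_\chi,\qquad E_\chi=\mathbb E_\omega e_\chi^2+\sum_{b'\notin B}\mathbb E_\omega(\Delta_{b'}e_\chi)^2 .$$

Define $M_\chi$ like $M_B$, with the condition that the support of $\chi$ lies in $V(S)$. Define $M_{\chi,b'}$ with the additional condition $b'\in J(S)$. Then $|c_\chi|\le C_0M_\chi$ for a constant $C_0$, and changing the labels of $b'$ changes $c_\chi$ by $O(M_{\chi,b'})$. Moreover,
$$\sum_{b'}M_{\chi,b'}\le DM_\chi,\qquad M_\chi\le M_B,\qquad\sum_{B(\chi)=B}M_\chi\lesssim M_B .$$

If $C_0M_\chi\le\sigma/2$, then $e_\chi=c_\chi$ unless $|\zeta_\chi|>\sigma/2$. By Lemma 2, $E_\chi\lesssim M_\chi^2$ up to a negligible term.

Otherwise, write $e_\chi=(\mathrm{Id}-H_\sigma)(c_\chi+\zeta_\chi)-\zeta_\chi$. The function $\mathrm{Id}-H_\sigma$ is $O(1)$-Lipschitz and bounded by $O(\sigma)$. Therefore
$$E_\chi\lesssim\sigma^2+\sum_{b'}(M_{\chi,b'}\wedge\sigma)^2+\mathbb E_\omega\zeta_\chi^2+\|\zeta_\chi\|_*^2 .$$
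By Lemma 3(i) and Lemma 2, the last two terms are $O(\sigma^2)$ up to a negligible term. Since $\sigma\lesssim M_\chi$ in this case, we get $E_\chi\lesssim\sigma M_\chi$.

In both cases $E_\chi\lesssim M_\chi(M_\chi\wedge\sigma)$, and summing over $\chi$ proves (12).

**Step 4: summation.** We insert these bounds in (11) and expand the square of the sum over pairs. We use $M_B\le\bar\rho$ and $\sum_{B\ni b}M_B\lesssim\bar\rho$. Up to constants and negligible terms, (11) is at most
$$(\sigma_1\wedge\bar\rho)\sum_{|B|=1}M_B+(\sigma_2\wedge\bar\rho)\sum_{|B|=2}M_B+\sum_{b,b',b''\text{ distinct}}M_{\{b,b'\}}M_{\{b,b''\}}+\bar\rho\sum_{|B|\ge3}M_B .$$
By (7), its expectation on $\mathcal G$ is $\lesssim t(\sigma_1\wedge\bar\rho)+t^2(\sigma_2\wedge\bar\rho)+t^3\bar\rho$. Since $|\tau|\le1$, the final projection does not increase the error. ∎

## C Technical or third-party results

We use Rosenthal's inequality [17] in the following form. If the $X_a$ are independent, centered and bounded by $M$, then for $p\ge2$,
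$$\Big\|\sum_aX_a\Big\|_{L^p}\le C_p\Big(\big(\textstyle\sum_a\mathbb EX_a^2\big)^{1/2}+M\Big).$$

The next two lemmas are elementary facts about the Efron–Stein decomposition [7]. For independent variables indexed by $v$, let $\mathbb E_v$ integrate out the variable $v$, and set $\Delta_v=\mathrm{Id}-\mathbb E_v$ and $\|f\|_*^2=\sum_v\mathbb E(\Delta_vf)^2$. A function has *degree* at most $D$ if it is a sum of functions of at most $D$ variables each.

**Lemma 3.** *(i) We have $\operatorname{Var}f\le\|f\|_*^2$. If $f$ has degree at most $D$, then $\|f\|_*^2\le D\,\mathbb Ef^2$.*

*(ii) If $\mathbb E_vU_v=0$ for all $v$, then $\mathbb E(\sum_vU_v)^2\le\sum_v\|U_v\|_*^2$.*

*(iii) If $f$ is a product of any number of $\{0,1\}$-valued functions of at most $q$ variables each, then $\|f\|_*^2\le q$.*

*Proof.* (i) The orthogonal decomposition $f=\sum_Vf_V$ gives $\|f\|_*^2=\sum_V|V|\,\mathbb Ef_V^2$.

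(ii) The $\Delta_v$ are commuting orthogonal projections, so $\mathbb E[U_vU_{v'}]=\mathbb E[(\Delta_{v'}U_v)(\Delta_vU_{v'})]$. Apply $2xy\le x^2+y^2$ and sum.

(iii) Let $f^{(v)}$ be the value of $f$ after resampling $v$. Then $\mathbb E(\Delta_vf)^2=\mathbb P(f=0,f^{(v)}=1)$. When $f=0$, some factor vanishes, and only its at most $q$ variables can change $f$. ∎

**Lemma 4.** *Consider distinct characters $\chi$ with supports of size at most $D$. Let $e_\chi$ be functions of degree at most $D$ in the span of $1$ and the characters, such that $e_\chi$ does not depend on the support of $\chi$. Then $\mathbb E(\sum_\chi e_\chi\chi)^2\le4^D\sum_\chi\mathbb Ee_\chi^2$.*

*Proof.* Expand $e_\chi$ in the orthonormal basis formed by $1$ and the characters. For each $\chi'$ that occurs, $\chi\chi'$ is a character with at most $2D$ labels. Such a character has at most $2^{2D}$ factorizations with disjoint supports. Apply Cauchy–Schwarz to each coefficient of the sum. ∎

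The last lemma is a form of the van Trees inequality [9] with random regressors. For each group $g$, let $(X_{g,l},\ell_{g,l})_{l\le h_g}$ be independent copies of a pair $(X_g,\ell_g)\in\mathbb R^p\times\mathbb R$ that takes finitely many values. We observe $y$ and estimate $T$, where
$$y=z+\sum_{g,l}\xi_{g,l}X_{g,l}/h_g,\qquad T=\sum_{g,l}\xi_{g,l}\,\ell_{g,l}/h_g .$$
The coordinates of $z$ and the $\xi_{g,l}$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and all variables are independent. For weights $\lambda_g$, let
$$V(\psi)=\|\psi\|^2+\sum_g\mathbb E\,\lambda_g(\langle\psi,X_g\rangle-\ell_g)^2 .$$

**Lemma 5.** *(i) Let $\lambda_g=1$ if $h_g=1$ and $(X_g,\ell_g)$ is deterministic by construction, and $\lambda_g=h_g/(h_g^2+\|X_g\|^2)$ for the other groups. Every estimator satisfies $\mathbb E(\hat T-T)^2\ge\pi^{-2}\min V$.*

*(ii) If all $h_g=1$, every estimator that is affine in $y$ satisfies $\mathbb E(\hat T-T)^2\ge\mathbb E\xi^2\cdot\min V$, with all $\lambda_g=1$.*

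*Proof.* Part (ii) follows by expanding the square. For (i), condition on the pairs $(X_{g,l},\ell_{g,l})$ and fix a direction $(v_{g,l})$. The density $\cos^2(\pi x/2)$ has Fisher information $\pi^2$. The derivative of the joint log-density of $(\xi,y)$ with respect to $\xi$ in this direction thus has second moment $\pi^2I$, where
$$I=\Big\|\sum_{g,l}v_{g,l}X_{g,l}/h_g\Big\|^2+\sum_{g,l}v_{g,l}^2 .$$
By integration by parts, its inner product with $\hat T-T$ is $U=\sum_{g,l}v_{g,l}\ell_{g,l}/h_g$. By Cauchy–Schwarz, the conditional risk is at least $U^2/(\pi^2I)\ge\pi^{-2}(2U-I)$.

Let $\psi$ minimize $V$, put $v_g=\lambda_g(\ell_g-\langle\psi,X_g\rangle)$, and let $v_{g,l}$ be its value on the $l$-th copy. The optimality condition is $\psi=\sum_g\mathbb E\,v_gX_g$. Averaging over the pairs,
$$\mathbb EU=\|\psi\|^2+\sum_g\mathbb E\,v_g^2/\lambda_g=V(\psi).$$
In $\mathbb EI$, the mean of the vector contributes $\|\psi\|^2$. Each random group adds a variance of at most $\mathbb E\,v_g^2\|X_g\|^2/h_g$, and the last sum contributes $\sum_gh_g\mathbb E\,v_g^2$. Hence $\mathbb EI\le V(\psi)$, which concludes the proof. ∎
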